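# Learning symmetric causal independence models with an unknown interaction function from chosen table entries

Claude

*Autonomous unpublished manuscript*

**Abstract** A noisy OR model with $n$ causes is determined by $n+1$ entries of its probability table. Symmetric causal independence models replace the OR by an arbitrary symmetric Boolean function, which existing learning methods take as given. We show that the function need not be known, provided that the learner chooses adaptively which entries to obtain and the leak probability is at most $1/2-1/n$. For every symmetric Boolean function and all causal parameters, a deterministic polynomial-time algorithm reads $O(n)$ entries, each with error at most $\eta$, and predicts all $2^n$ entries with error $O(n^9)\eta$. A variant reads $O(n^2\log n)$ entries and has error $O(n^3)\eta$. If $\eta$ is polynomially small in $\varepsilon/n$, we also find a Boolean interaction function and parameters that reproduce every entry within $\varepsilon$, in time $\mathrm{poly}(n)(1/\varepsilon)^{O(\log(1/\varepsilon))}$. It follows that fully observed causal networks of such models can be learned from polynomially many experiments, whatever their in-degree. A linear number of entries is necessary. Without adaptivity, or with leak probability $1/2$, uniform accuracy requires $\exp(\Omega(n^{1/3}))$ experiments.

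**Keywords** Bayesian networks · Causal independence · Symmetric Boolean functions · Learning from queries

## 1 Introduction

The probability table of a binary node with $n$ binary parents has $2^n$ entries. Bayesian networks (Pearl 1988) with large parent sets are therefore practical only if a few entries determine the rest. The noisy OR model has this property. An expert or an experiment supplies the probability of the effect with no cause present and with each cause alone, and a formula gives the remaining entries (Henrion 1989). The price is a fixed form of interaction among the causes.

*Symmetric causal independence models* allow any symmetric Boolean function as the interaction function (Meek and Heckerman 1997; Lucas 2005). Jurgelenaite and Heskes (2008) developed an EM algorithm for their parameters when this function is known, and showed that the likelihood can have local maxima. They left open how to search efficiently among the exponentially many interaction functions, and how to treat multivalued variables.

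With observational data, the first problem is as hard as a well-known cryptographic one. Take the parity function, parameters in $\{0,1\}$, a leak and uniformly distributed causes. Learning this model is learning parity with noise, for which no polynomial-time algorithm is known (Blum et al. 2003). We therefore consider the setting of elicitation and controlled experiment, where the learner chooses the configurations of the causes. The answers are inexact, and we require accurate predictions for *every* configuration.

Related query problems have been studied before. Bshouty et al. (1995) learn deterministic read-once formulas with symmetric gates. Beimel et al. (2000) learn multiplicity automata, which can represent our tables, but they use exact values and equivalence queries. Schapire (1994) learns probabilistic read-once formulas with small average error under product distributions. Uniform error bounds from inexact values are known for linear set functions (Chierichetti et al. 2015) and for sparse or low-degree polynomials (van Doornmalen et al. 2026). Our tables are in general neither sparse nor of low degree. For general causal networks, the bounds of Acharya et al. (2018) for learning from interventions are exponential in the in-degree.

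In this paper we prove that, if the leak probability is at most $1/2-1/n$, every symmetric causal independence model can be reconstructed from $O(n)$ inexact entries with polynomial amplification of the error. The interaction function need not be monotone, and causes may be irrelevant or deterministic. The algorithm finds contexts in which two causes can be compared, orders the causes, and reads the entries along that order. Every other entry is close to a computable convex combination of these. We then show how to find a Boolean interaction function that fits the table, and we prove lower bounds that explain our assumptions.

The paper is organised as follows. Section 2 defines the models and the learning problem. Section 3 develops the reconstruction algorithm, and Sect. 4 treats the search for the interaction function. The lower bounds are proved in Sect. 5, and Sect. 6 concludes. The Appendix contains two technical proofs.

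## 2 Symmetric causal independence models

### 2.1 Semantics

Let $n\ge2$, $N=n+1$, $[j]=\{1,\dots,j\}$ and $[0]=\emptyset$. We identify a configuration of the causes with the set $A\subseteq[n]$ of those present. We write $A+i$ and $A-i$ for adding and removing cause $i$.

A model has parameters $\theta_1,\dots,\theta_n\in[0,1]$, a leak probability $\lambda$, and Boolean constants $\gamma_0,\dots,\gamma_N$ that define the interaction function. Let $H_0,\dots,H_n$ be independent Bernoulli variables with means $\lambda,\theta_1,\dots,\theta_n$. The number of true hidden variables and the probability of the effect are

$$S_A=H_0+\sum_{i\in A}H_i,\qquad F(A)=\mathrm E\,\gamma_{S_A}.$$

We call $F$ the *table* of the model. For $A\ne[n]$ put $G(A)=\mathrm E(\gamma_{S_A+1}-\gamma_{S_A})\in[-1,1]$. Conditioning on $H_i$ gives

$$F(A+i)-F(A)=\theta_i\,G(A)\qquad(i\notin A).\tag{1}$$

Thus two causes added to the same *context* $A$ have effects proportional to their parameters, whatever the interaction function. For nonempty $Z\subseteq[n]$, define

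$$\Gamma(Z)=\max\{|G(A)|:A\cap Z=\emptyset\}.$$

### 2.2 The Poisson binomial distribution

The probabilities $\mathrm B(l;A)=\Pr(S_A=l)$ form a Poisson binomial distribution. Its support is an interval, and

$$\mathrm B(l;A+i)=(1-\theta_i)\mathrm B(l;A)+\theta_i\mathrm B(l-1;A).\tag{2}$$

Its generating polynomial has real roots, so Newton's inequalities (Hardy et al. 1952) give

$$\mathrm B(l;A)^2\ge(1+1/N)\,\mathrm B(l-1;A)\,\mathrm B(l+1;A).\tag{3}$$

In particular, the distribution is unimodal. Let $\sigma^2\le N/4$ be its variance. From $|1-\theta+\theta e^{\mathrm i\omega}|^2=1-4\theta(1-\theta)\sin^2(\omega/2)$ we obtain

$$|\mathrm Ee^{\mathrm i\omega S_A}|\le\exp(-2\sigma^2\omega^2/\pi^2)\qquad(|\omega|\le\pi).\tag{4}$$

Finally,

$$\frac1{4\sqrt N}\le\max_l\mathrm B(l;A)\le\frac1\sigma.\tag{5}$$

The upper bound follows from (4) by Fourier inversion. For the lower bound, Chebyshev's inequality puts mass at least $3/4$ on the at most $3\sqrt N$ integers within $\sqrt N$ of the mean.

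### 2.3 The learning problem

An *$\eta$-source* answers a request for $A$ with a number $\tilde F(A)\in[0,1]$ such that $|\tilde F(A)-F(A)|\le\eta$. The errors may be adversarial. They can therefore represent sampling error, an expert's bias, or a true table that is only close to a model. Answers are rational numbers of polynomial length.

The learner knows neither the parameters nor the interaction function. It must produce a predictor $\hat F$ with small *uniform error* $\max_A|\hat F(A)-F(A)|$. In Sects. 3 and 4 we assume that the unknown model satisfies

$$\lambda\le\tfrac12-\tfrac1n.\tag{6}$$

## 3 Reconstruction algorithm

### 3.1 Finding an informative context

Equation (1) is useful only where $G$ is not too small. For an oscillating interaction function, $G$ can be exponentially small on most contexts. We show that cancellation cannot occur just before the *first* change in the sequence $\gamma_0,\gamma_1,\dots$.

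If the interaction function is constant, then $G=0$ and the error bounds below hold trivially. Negating the function replaces $F$ by $1-F$ and $G$ by $-G$. In the analysis we may therefore assume that $\gamma_0=0$ and let $k$ be the least index with $\gamma_k=1$. Put $T(A)=\Pr(S_A\ge k-1)$. Then $T$ is increasing in $A$, and $|G(A)|\le T(A)$.

Let $\beta=e^{-1/\sqrt N}$, so that $1-\beta\ge1/(2\sqrt N)$. Call $A$ *low* if

$$\mathrm B(l+1;A)\le\beta\,\mathrm B(l;A)\quad\text{for all }l\ge k-1.$$

If $k\ge2$, the empty set is low and $F(\emptyset)=0$. If $k=1$, then (6) gives

$$G(\emptyset)=1-\lambda+\lambda(\gamma_2-1)\ge2/n.\tag{7}$$

**Lemma 1**

(a) *If $A\neq[n]$ is low, then $G(A)\ge T(A)/(4N)$.*

(b) *If $A$ is low and $A+i$ is not, then $F(A+i)\ge1/(100\sqrt N)$ and $G(A)\ge1/(200N)$.*

(c) *Every subset of a low set is low.*

*Proof* Write $a_l=\mathrm B(l;A)$ and $b_l=\mathrm B(l;A+i)$.

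(a) All terms of $G(A)=\sum_{l\ge k}\gamma_l(a_{l-1}-a_l)$ are nonnegative. Keeping the first gives

$$G(A)\ge(1-\beta)a_{k-1}.\tag{8}$$

Summing a geometric series gives $T(A)\le a_{k-1}/(1-\beta)$, and (a) follows.

(b) By (2), $b_{l+1}\le\beta b_l$ for $l\ge k$. Hence $b$ has a mode $m\le k$. Since $A+i$ is not low, $b_k>\beta b_{k-1}$. If $m<k$, then $b_m,\dots,b_k$ are positive, and (3) yields

$$\beta<b_k/b_{k-1}\le(1+1/N)^{-(k-1-m)}.$$

As $\ln(1+1/N)\ge1/(2N)$, we get $k-m\le3\sqrt N$. By (3), every ratio $b_{l+1}/b_l$ with $m\le l<k$ exceeds $\beta$. So, whether $m<k$ or $m=k$, (5) gives

$$b_k\ge e^{-3}b_m\ge1/(100\sqrt N).$$

Now $F(A+i)\ge b_k$. Moreover, $a_{k-1}\ge b_k$ by (2), so (8) gives the bound on $G(A)$.

(c) Suppose that $A$ is not low, so that $a_{l+1}>\beta a_l$ for some $l\ge k-1$. By (3) and the interval support, $a_l\ge\beta a_{l-1}$. Then (2) gives $b_{l+1}>\beta b_l$ if $\theta_i<1$, and $b_{l+2}>\beta b_{l+1}$ if $\theta_i=1$. Thus $A+i$ is not low. □

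Call a family $\mathcal C$ of sets disjoint from $Z$ *$K$-informative for $Z$* if $\Gamma(Z)\le K\max_{B\in\mathcal C}|G(B)|$.

**Proposition 1** *Let $Z\neq\emptyset$, and let $\mathcal C$ consist of the initial segments of $[n]\setminus Z$, including $\emptyset$. Then*

$$\Gamma(Z)\le T([n]\setminus Z)\le200N\max_{B\in\mathcal C}|G(B)|.$$

*In particular, $\mathcal C$ is $200N$-informative for $Z$.*

*Proof* The first inequality holds because $|G|\le T$ and $T$ is increasing. If $k=1$, the second follows from (7). If $k\ge2$, the first segment is low. When all segments are low, apply Lemma 1(a) to the last one. Otherwise apply Lemma 1(b) to the step that first leaves the low sets. □

### 3.2 Comparison step

The ratio of two parameters need not be identifiable, as the noisy AND model shows. It can, however, be estimated as accurately as it matters for the table.

To *compare* two causes using a family $\mathcal C$, compute $d_h(B)=|\tilde F(B+h)-\tilde F(B)|$ for both causes $h$ and all $B\in\mathcal C$. Let $d_i(B)$ be the largest of these numbers, and let $j$ be the other cause. We say that $i$ *beats* $j$ with ratio $r=d_j(B)/d_i(B)\in[0,1]$, where $0/0=0$.

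**Lemma 2** *If $\mathcal C$ is $K$-informative for $\{i,j\}$ and $i$ beats $j$ with ratio $r$, then*

$$|\theta_j-r\theta_i|\,\Gamma(\{i,j\})\le8K\eta.$$

*Proof* Let $g=|G(B)|$ for the selected context, let $g^*$ be the maximum of $|G|$ on $\mathcal C$, and let $\theta=\max(\theta_i,\theta_j)$. By (1), every $d_h(B')$ is within $2\eta$ of $\theta_h|G(B')|$. Since $d_j(B)=rd_i(B)$, we have $|\theta_j-r\theta_i|g\le4\eta$. The choice of $B$ gives $\theta g^*\le d_i(B)+2\eta\le\theta g+4\eta$. Since $|\theta_j-r\theta_i|\le\theta$,

$$|\theta_j-r\theta_i|g^*\le4\eta+\theta(g^*-g)\le8\eta.\qquad\square$$

An *ordering with defect $\xi$* is a numbering of the causes, together with ratios $r_1,\dots,r_{n-1}\in[0,1]$, such that

$$|\theta_{j+1}-r_j\theta_j|\,\Gamma(\{j,j+1\})\le\xi\qquad(1\le j<n).\tag{9}$$

Comparisons need not be transitive, but (9) involves only neighbours. It is enough to find a list in which each cause beats the next. Such a list exists in every tournament (Rédei 1934), and binary insertion finds one. To insert a cause, maintain two positions in the list: the earlier beats the new cause and the later is beaten by it. Start with imaginary elements at both ends, and bisect until the positions are adjacent. This uses $O(n\log n)$ comparisons in total.

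### 3.3 Prediction step

Fix an ordering. For $A=\{a_1<\dots<a_s\}$, define a Markov chain with $X_0=0$. Given $X_{t-1}=j$, it moves to $X_t=j+1$ with probability

$$r_{j+1}r_{j+2}\cdots r_{a_t-1},\tag{10}$$

and otherwise stays at $j$. Here $j\le t-1<a_t$, and an empty product equals one. Put $w_j(A)=\Pr(X_s=j)$. These weights depend only on $A$ and the ratios, and can be computed in $O(n^2)$ operations.

**Proposition 2** *If an ordering has defect $\xi$ for a model with any leak probability, then for all $A$,*

$$\Big|F(A)-\sum_{j=0}^nw_j(A)F([j])\Big|\le n^2\xi.$$

*Proof* Let $R_t=\{a_{t+1},\dots,a_s\}$. Condition on $X_{t-1}=j$ and put $D=[j]\cup R_t$. For $j<i<a_t$, the set $D$ contains neither $i$ nor $i+1$. By (9), $\theta_{i+1}G(D)$ is then within $\xi$ of $r_i\theta_iG(D)$. All ratios are at most one, so $\theta_{a_t}G(D)$ is within $n\xi$ of $p\,\theta_{j+1}G(D)$, where $p$ is the product (10). By (1),

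$$\big|F([j]\cup R_{t-1})-pF([j+1]\cup R_t)-(1-p)F([j]\cup R_t)\big|\le n\xi.$$

Hence $\mathrm EF([X_t]\cup R_t)$ changes by at most $n\xi$ per step. It equals $F(A)$ at $t=0$ and $\sum_jw_j(A)F([j])$ at $t=s$. □

For $\xi=0$, this is the evaluation of a symmetric multiaffine function by repeated interpolation, familiar from the theory of blossoms (Ramshaw 1989). The ordering makes every interpolation convex, so the errors only add.

Summarizing, the algorithm has two steps.

*Comparison step:* Order the causes by binary insertion, using the families of Proposition 1. Record the ratios of neighbours.

*Prediction step:* Read $y_j=\tilde F([j])$ for $j=0,\dots,n$, and predict $\hat F(A)=\sum_jw_j(A)y_j$.

**Theorem 1** *For every symmetric causal independence model satisfying (6) and every $\eta$-source, this algorithm reads $O(n^2\log n)$ entries, runs in polynomial time and has uniform error $O(n^3)\eta$.*

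*Proof* Each comparison reads $O(n)$ entries. By Proposition 1 and Lemma 2, the ordering has defect $\xi=1600N\eta$. By Proposition 2, the error is at most $n^2\xi+\eta$. □

### 3.4 Reducing the number of entries

To read only $O(n)$ entries, we need informative families of constant size and a way to sort without comparisons. Put

$$\tau=\frac1{400N^{3/2}},\qquad K=\frac{4N}{\tau^2}=O(n^4),$$

and assume $\eta\le\tau/2$. By (6), rounding $\tilde F(\emptyset)$ gives $\gamma_0$. The algorithm can thus negate the effect if necessary, so that $\gamma_0=0$.

We first *scan* the causes. Start with $W=\emptyset$. For $i=1,\dots,n$, *accept* $i$ and add it to $W$ if $|\tilde F(W+i)-\tilde F(W)|\le2\tau$. Otherwise *reject* it. From now on, $W$ denotes the final set.

For a pair $Z$ of causes, let $B_0=W\setminus Z$. Form $B_1$ and $B_2$ by successively adding the first two rejected causes outside $Z$, as far as they exist. Let $B_s$, with $s\le2$, be the last set formed.

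**Lemma 3** *If $k\ge2$, then $W$ and $B_0$ are low, and if $B_s$ is also low, then $G(B_s)\ge\Gamma(Z)/K$. For every $k$, the family $\{\emptyset,B_0,\dots,B_s\}$ is $K$-informative for $Z$.*

*Proof* For $k=1$, use (7). Let $k\ge2$. Each acceptance changes $F$ by at most $3\tau$, so $F$ stays below $3N\tau<1/(100\sqrt N)$ during the scan. By Lemma 1(b) and induction, $W$ is low. By Lemma 1(c), so is $B_0$.

A cause $p$ rejected at $W'\subseteq W$ satisfies

$$\tau<\theta_p|G(W')|\le\theta_pT(W).\tag{11}$$

If $s<2$, then $B_s=[n]\setminus Z$, so $T(B_s)\ge\Gamma(Z)$. If $s=2$, let $p$ and $q$ be the added causes. The independent events $S_W\ge k-1$, $H_p=1$ and $H_q=1$ together imply $S_{B_2}\ge k-1$. By (11), $T(B_2)\ge T(W)\theta_p\theta_q\ge\tau^2$.

In both cases $T(B_s)\ge\tau^2\Gamma(Z)$. If $B_s$ is low, Lemma 1(a) gives $G(B_s)\ge\Gamma(Z)/K$. Otherwise Lemma 1(b) gives a member of the family with $G\ge1/(200N)\ge1/K$. □

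A comparison now costs at most 12 entries. Next we sort the accepted and the rejected causes separately. Let $W_0=W$, and form $W_1,W_2$ by successively adding the first two rejected causes, as far as they exist. With $Q=600N$, define the scores

$$x_i=\begin{cases}Q^3\tilde F(\{i\})-\sum_tQ^{2-t}\tilde F(W_t-i)&\text{if }i\in W,\\[2pt]Q\tilde F(\{i\})+\tilde F(W+i)&\text{if }i\notin W.\end{cases}$$

**Lemma 4** *If $i$ and $j$ are both accepted or both rejected, and $x_i\ge x_j$, then*

$$(\theta_j-\theta_i)\,\Gamma(\{i,j\})\le4KQ^3\eta.$$

*Proof* Let $Z=\{i,j\}$. By (1), $x_i-x_j$ is within $4Q^3\eta$ of $(\theta_i-\theta_j)g$, where

$$g=Q^3G(\emptyset)+\sum_{t=0}^sQ^{2-t}G(B_t)\qquad\text{or}\qquad g=QG(\emptyset)+G(W)$$

for accepted and rejected pairs, respectively. It suffices to show that $g\ge\Gamma(Z)/K$.

If $k=1$, then (7) gives $g\ge1$ in both cases. Let $k\ge2$, so that $G(\emptyset)\ge0$. For a rejected pair, Lemma 1(a) and (11) give $g\ge\tau/(4N)\ge1/K$.

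For an accepted pair with all $B_t$ low, every term is nonnegative and Lemma 3 applies. Otherwise let $B_t$ be the first set that is not low, so $t\ge1$. By Lemma 1(b), the term of $B_{t-1}$ is at least $3Q^{2-t}$. Earlier terms are nonnegative, and later terms sum to at least $-2Q^{2-t}$. Thus $g\ge1$. □

**Theorem 2** *There is a deterministic polynomial-time algorithm that reads $O(n)$ adaptively chosen entries and has uniform error $O(n^9)\eta$, for every symmetric causal independence model satisfying (6) and every $\eta$-source.*

*Proof* If $\eta>\tau/2$, the bound is trivial because all predictions lie in $[0,1]$. Otherwise put $\xi=4KQ^3\eta=O(n^7)\eta$.

Scan the causes and sort each of the two groups by decreasing score. Compare every cause $i$ with its successor $j$ in its list. If $i$ wins, Lemma 2 provides a ratio satisfying (9). If $j$ wins, Lemma 2 gives $(\theta_i-\theta_j)\Gamma(\{i,j\})\le8K\eta$. Together with Lemma 4, this shows that the ratio $1$ satisfies (9).

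Merge the two lists by repeatedly comparing their heads and outputting the winner. Neighbours in the merged list were either neighbours in one of the two lists, or the winner and loser of a comparison. We thus obtain an ordering with defect $\xi$ from at most $2n$ comparisons. The scan, the scores and the prediction step read $O(n)$ further entries, and Proposition 2 bounds the error. □

### 3.5 Experiments, networks and multivalued variables

An *experiment* sets the causes and observes the effect once. Estimate each entry requested in Theorem 1 by the average of independent experiments. By Hoeffding's inequality and a union bound,

$$O\big(n^8\varepsilon^{-2}\log n\,\log(n/\delta)\big)$$

experiments give uniform error $\varepsilon$ with probability $1-\delta$. Since the error is uniform, the guarantee extends to whole networks.

**Corollary 1** *Consider a causal Bayesian network on $n+1$ observed binary variables, with unknown graph, in which every node is a symmetric causal independence model satisfying (6). Suppose that any $n$ variables can be set while the remaining one is observed. With $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ experiments and time, one can find a network that, with probability $1-\delta$, is within total variation distance $\varepsilon$ of the true one under every intervention that fixes a set of variables.*

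*Proof* For each node, treat all other variables as causes, giving non-parents the parameter zero and extending the Boolean constants arbitrarily. Condition on all estimates having error at most $\eta$, and apply Theorem 1.

Let $P$ be the set of causes $i$ for which $d_i(B)>2\eta$ for some initial segment $B$ of $[n]-i$. By (1), all members of $P$ are true parents. By Proposition 1, every other cause has $\theta_i\Gamma(\{i\})\le800N\eta$. Hence $\hat F(A\cap P)$ is within $O(n^3)\eta$ of $F(A)$ for all $A$.

These predictors define a network on a subgraph of the true graph. Under any intervention, coupling the two networks in topological order bounds their distance by $O(n^4)\eta$. □

**Corollary 2** *Assume (6). Let the effect be a function of the count with at most $q$ values. Let each cause have at most $q$ levels, each with its own parameter, where one known level has parameter zero and one known level has the largest parameter. Then uniform error $O(n^3)\eta$ can be achieved with $\mathrm{poly}(n,q)$ entries and time.*

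*Proof* Treat the indicator of each value of the effect separately, and apply Theorem 1 to the two known levels. A level with parameter $\theta'\le\theta_i$ acts as if cause $i$ were at its top level with probability $\theta'/\theta_i$ and absent otherwise.

Compare this level with the top level on the initial segments of $[n]-i$. Use the resulting ratio $r$ if the top level wins, and $r=1$ otherwise. The proof of Lemma 2 gives $|\theta'-r\theta_i|\Gamma(\{i\})\le1600N\eta$. By (1), replacing $\theta'/\theta_i$ by $r$ changes any entry by at most this amount.

It remains to average $\hat F$ over independently present causes. This is done by multiplying the transition probabilities (10) by the presence probabilities. □

## 4 Search for the interaction function

The predictor $\hat F$ is described by an ordering and $2n$ numbers, but it does not exhibit a Boolean interaction function. Proposition 2 reduces the search for one to fitting $n+1$ entries. The following proposition, proved in Appendix A.1, solves this fitting problem when the parameters are given.

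**Proposition 3** *Let parameters, a leak probability, numbers $y_0,\dots,y_n$ and a sufficiently small $\varepsilon>0$ be given. In time $\mathrm{poly}(n)(1/\varepsilon)^{O(\log(1/\varepsilon))}$, one can either find Boolean constants with*

$$\Big|\sum_l\gamma_l\,\mathrm B(l;[j])-y_j\Big|\le4\varepsilon\qquad(0\le j\le n),$$

*or correctly report that no Boolean constants satisfy these inequalities with $\varepsilon$ in place of $4\varepsilon$.*

We still have to supply the parameters. Unless the table is nearly a conjunction, the ratios determine them up to a common factor.

**Lemma 5** *Let $0<\varepsilon<1$. For a model satisfying (6), at least one of the following holds.*

(a) *There are $a\in[0,1]$ and a nonempty set $E$ such that $F(A)$ is within $\varepsilon$ of $|\gamma_0-a\,\mathbf I_{\{E\subseteq A\}}|$ for all $A$.*

(b) *Every pair $Z$ has $\Gamma(Z)\ge\varepsilon^2/(200N^3)$.*

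*Proof* A constant function satisfies (a). Otherwise normalize $\gamma_0=0$. If $k=1$, then (7) gives (b), so let $k\ge2$. If $\Pr(S_{[n]}\ge k)\le\varepsilon$, then (a) holds with $a=0$.

Call a hidden variable, possibly the leak, *strong* if its mean exceeds $\varepsilon/N$. Setting all other hidden variables to zero changes each entry by at most $\varepsilon$. If at most $k$ variables are strong, the resulting table has the form in (a).

In the remaining case, let $U=[n]\setminus Z$. Then $\Pr(S_U\ge k-2)>\varepsilon$, and $S_U$ has at least $k-1$ strong summands. Whenever $S_U=k-2$, one of these is zero. For each strong summand $H_p$, independence gives

$$(\varepsilon/N)\Pr(S_U-H_p=k-2)\le T(U).$$

There are at most $N-2$ such summands, so

$$\varepsilon<T(U)+(N-2)(N/\varepsilon)T(U)\le N^2T(U)/\varepsilon.$$

Proposition 1 gives $\Gamma(Z)\ge T(U)/(200N)$, which proves (b). □

**Theorem 3** *There is a constant $c>0$ such that the following holds. Let $0<\varepsilon\le1/2$ and $\eta\le c\,\varepsilon^3/n^{12}$, and let an $\eta$-source for a model satisfying (6) be given. From $O(n)$ adaptively chosen entries, one can compute parameters, a leak probability and a symmetric Boolean function whose table has uniform error at most $\varepsilon$. The running time is $\mathrm{poly}(n)(1/\varepsilon)^{O(\log(1/\varepsilon))}$.*

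*Proof* It suffices to obtain error $13\varepsilon$ for sufficiently small $\varepsilon$. Run the algorithm of Theorem 2. If $c$ is small enough, $\hat F$ has uniform error at most $\varepsilon$, and the defect satisfies $200N^3n^2\xi\le\varepsilon^3$.

For all multiples $s,\lambda'$ of $\varepsilon/N$ in $[0,1]$, apply Proposition 3 with accuracy $3\varepsilon$ to the leak $\lambda'$ and the parameters

$$\theta'_j=s\,r_1\cdots r_{j-1}.$$

Suppose that some call returns Boolean constants. Our ordering has defect zero for the resulting model. By Proposition 2, its table is within $12\varepsilon$ of $\hat F$, and we output it.

In case (b) of Lemma 5, some call must succeed. Indeed, (9) gives $|\theta_{j+1}-r_j\theta_j|\le\varepsilon/n^2$, and hence $\sum_j|\theta_j-\theta_1r_1\cdots r_{j-1}|\le\varepsilon$. For a suitable grid point,

$$|\lambda-\lambda'|+\sum_j|\theta_j-\theta'_j|\le2\varepsilon.$$

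By coupling the hidden variables, the true Boolean constants then fit all $y_j$ within $3\varepsilon$.

If no call succeeds, case (a) holds, and $\hat F$ is within $2\varepsilon$ of the function given there. Round $\hat F(\emptyset)$ to obtain $\gamma_0$, and put $a'=|\hat F([n])-\gamma_0|$, so that $|a'-a|\le2\varepsilon$. If $a'\le10\varepsilon$, the constant function $\gamma_0$ has error at most $13\varepsilon$. Otherwise $a>8\varepsilon$, and

$$E=\{i:|\hat F([n])-\hat F([n]-i)|>4\varepsilon\}.$$

Output the threshold function with threshold $|E|$, negated if $\gamma_0=1$, with no leak. Give one member of $E$ the parameter $a'$, the other members the parameter $1$, and all remaining causes the parameter $0$. The error is at most $3\varepsilon$. □

## 5 Analysis of the assumptions

### 5.1 The number of entries

The number of entries in Theorem 2 is optimal up to a constant factor, even for noisy OR models. Suppose that a deterministic algorithm reads $q$ entries and has uniform error $M\eta$ for every $\eta$, where $q$ and $M$ depend only on $n$. If the source rounds down to multiples of $\eta$, there are at most $(1+1/\eta)^q$ possible outputs. Leak-free noisy OR models with parameters on a grid of spacing $3M\eta$ require distinct outputs, and there are at least $(3M\eta)^{-n}$ of them. Letting $\eta\to0$ gives $q\ge n$.

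### 5.2 Accuracy, adaptivity and the leak

The other lower bounds use a modification of the parity function that noisy causes almost completely hide. It is constructed in Appendix A.2 with the sigma-delta filter of Güntürk (2003). The exponent $1/3$ is familiar from extremal problems for polynomials with restricted coefficients (cf. Borwein and Erdélyi 1997).

**Lemma 6** *There is a constant $c'>0$ such that, for every large $m$, there is a sequence $(u_l)_{l\in\mathbb Z}$ with the following properties.*

(a) *$u_l=0$ for $l<0$, and $u_0=1$.*

(b) *$u_l\in\{0,1\}$ for even $l$, and $u_l\in\{-1,0\}$ for odd $l$.*

(c) *If $Y$ is binomial with parameters $m$ and $1/2$, then $|\mathrm Eu_{x+Y}|\le\exp(-c'm^{1/3})$ for every integer $x$.*

**Theorem 4** *There are constants $c,C>0$ such that the following holds for large $n$. In each setting below, no randomized algorithm that reads at most $e^{cn}$ entries achieves uniform error below $1/4$, with probability at least $2/3$, for all models and all $\eta$-sources.*

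(a) *There is no leak, and $\eta=C/\sqrt n$.*

(b) *There is no leak, $\eta=\exp(-cn^{1/3})$, and the entries are chosen before any answer is seen.*

(c) *The leak probability is $1/2$, and $\eta=\exp(-cn^{1/3})$.*

*Proof* Let $l_0=2\lfloor n/8\rfloor$ and $m=\lfloor n/16\rfloor$. Choose each $\theta_i$ independently and uniformly from $\{1/2,1\}$. We use two interaction functions, with tables $F^0$ and $F^1$.

In (a), they are the zero function and the function that is true exactly at count $l_0$. In (b) and (c), they are

$$\gamma^0_l=l\bmod2,\qquad\gamma^1_l=\gamma^0_l+u_{l-l_0}.$$

Both are Boolean by Lemma 6(b). In every setting, the two functions first differ at $l_0$.

With probability $1-o(1)$, at least $l_0$ causes have parameter $1$. Without a leak, the tables then differ by $1$ on a set of $l_0$ such causes. In (c), they differ by $1/2$ on a set of $l_0-1$ such causes.

Call $A$ *revealing* if $|A|\ge l_0-1$ and fewer than $m$ of its members have parameter $1/2$. By Hoeffding's inequality, a fixed set is revealing with probability $e^{-\Omega(n)}$. On a set that is not revealing, either $S_A<l_0$ surely, or $S_A$ has an independent binomial summand with parameters $m$ and $1/2$. Thus $|F^1(A)-F^0(A)|\le\eta$ for suitable constants, by (5) in setting (a) and by Lemma 6(c) otherwise. For either model, the source may therefore answer $F^0(A)$ on all sets that are not revealing.

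Consider the run in which every answer is given by $F^0$. Its requests are independent of the parameters. This holds by assumption in (b), and because $F^0$ is identically $0$ in (a) and identically $1/2$ in (c). For small $c$, with probability $1-o(1)$ none of these requests is revealing. The algorithm then has the same output for both models, and that output has error at least $1/4$ for one of them. Its average success probability is at most $1/2+o(1)$. □

Part (a) shows that an algorithm reading polynomially many entries must amplify errors by $\Omega(\sqrt n)$.

Parts (b) and (c) also apply to experiments. On a set that is not revealing, the outcomes under the two models can be coupled to differ with probability at most $\eta$. The same argument then shows that $\exp(\Omega(n^{1/3}))$ experiments are needed. In particular, this many observations are needed for uniform accuracy when the causes are drawn from any fixed distribution.

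Finally, take $\gamma^0$ and $\gamma^1$ with no leak and all parameters equal to $1/2$. No set is revealing, so the tables agree everywhere within $\exp(-cn^{1/3})$, although the functions differ at count $l_0$. This is why Theorem 3 promises a function that fits the table rather than the true function.

## 6 Discussion

We have shown that, with adaptively chosen entries and leak probability at most $1/2-1/n$, an unknown symmetric interaction can be learned from the same order of entries as the noisy OR. The guarantee covers every configuration of the causes, tolerates adversarial errors of inverse-polynomial size, and extends to fully observed networks of unbounded in-degree. This answers the search question of Jurgelenaite and Heskes (2008) for elicited and experimental data. It does not give an algorithm for maximizing the likelihood of an arbitrary observational data set.

The polynomial factors are large, and we have not evaluated the algorithms empirically. The best error amplification achievable with polynomially many entries lies between orders $\sqrt n$ and $n^3$. The predictor is computed in polynomial time, whereas the search for Boolean constants is quasi-polynomial in $1/\varepsilon$. We do not know whether the latter can be avoided. Corollary 2 covers graded causes and multivalued effects, but multivalued hidden variables remain open.

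## Appendix

### A.1 Proof of Proposition 3

We use dynamic programming while the variance is small, and linear programming followed by rounding once it is large. The running time parallels that of Daskalakis et al. (2015) for Poisson binomial distributions. The bound on the number of states uses their approximate Fourier sparsity (Diakonikolas et al. 2016). The rounding is first-order sigma-delta quantization, which Güntürk and Li (2023) applied to Bernstein polynomials.

Write $S_j=S_{[j]}$, with mean $\mu_j$ and variance $\sigma_j^2$. Both are nondecreasing in $j$. Let $J$ be the last index with $\sigma_J\le1/\varepsilon$, and let $L=\ln(1/\varepsilon)$. By Bernstein's inequality, there are nondecreasing integers $z_j=O(\sigma_j\sqrt L+L)$ such that

$$\Pr(|S_j-\mu_j|>z_j)\le\varepsilon^{10}.$$

Then $z_J=O(\varepsilon^{-2})$. Put $\delta=\varepsilon/(4z_J+2)$.

For a Boolean prefix $(\gamma_0,\dots,\gamma_{t-1})$, let $v_j=\sum_{l<t}\gamma_l\mathrm B(l;[j])$. Bits beyond position $N$ have no effect. Call index $j$ *open* at stage $t$ if $t\le\mu_j+z_j$. Let $t^*$ be the first stage at which $J$ is not open.

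*The algorithm.* Start with the empty prefix. At each stage $t=1,\dots,t^*$, do the following.

1. Extend every stored prefix by both bits.
2. For every $j\le J$ that has just ceased to be open, delete the prefixes with $|v_j-y_j|>3\varepsilon$.
3. If $t<t^*$, keep a maximal collection in which any two prefixes differ by more than $\delta$ in $v_j$ for some open $j$.

For every prefix surviving at $t^*$, use linear programming to seek $x_l\in[0,1]$, for $t^*\le l\le N$, such that

$$\Big|v_j+\sum_{l\ge t^*}x_l\mathrm B(l;[j])-y_j\Big|\le2\varepsilon\qquad(j>J).$$

If no program is feasible, report failure. Otherwise complete the prefix by

$$\gamma_l=\lfloor x_{t^*}+\dots+x_l\rfloor-\lfloor x_{t^*}+\dots+x_{l-1}\rfloor\in\{0,1\}.$$

*Every output is valid.* For $j\le J$, the bits following the test in step 2 contribute at most $\varepsilon^{10}$, so the error is at most $4\varepsilon$. For $j>J$, note that the partial sums of $x_l-\gamma_l$ lie in $[0,1)$. By summation by parts and unimodality, rounding changes entry $j$ by at most $\max_l\mathrm B(l;[j])$. By (5), this is less than $\varepsilon$.

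*A solution is found.* Suppose that $\gamma^*$ fits all entries within $\varepsilon$. Follow one prefix through the algorithm by appending the next bit of $\gamma^*$ at each stage. If step 3 removes it, pass to a stored prefix that is within $\delta$ on all open indices.

Fix $j$, let $j'=\min(j,J)$, and compare $v_j$ for this prefix with its value for the corresponding prefix of $\gamma^*$. While $t\le\mu_{j'}-z_{j'}$, both values lie in $[0,\varepsilon^{10}]$, because $S_j\ge S_{j'}$. Afterwards, at most $2z_J+1$ replacements occur before $j'$ ceases to be open, and $j$ is open during all of them. The difference is then at most $\varepsilon^{10}+(2z_J+1)\delta\le\varepsilon$.

The followed prefix therefore passes every test in step 2. At stage $t^*$, the choice $x_l=\gamma^*_l$ solves its linear program.

*The number of prefixes.* Fix $t<t^*$, and let $i\le J$ be the first open index. Abbreviate $\mu=\mu_i$, $\sigma=\sigma_i$ and $z=z_i$. For every open $j$, the variable $S_j-S_i$ is nonnegative and independent of $S_i$. Hence $v_j$ is an average of the values

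$$\psi(x)=\sum_{l<t}\gamma_l\Pr(S_i=l-x),\qquad x\ge0,$$

with weights that do not depend on the prefix. For $x>2z$ we have $\psi(x)\le\varepsilon^{10}$.

Let $0\le x\le2z$. Dropping the terms with $l<\mu-z$ costs at most $\varepsilon^{10}$. The remaining arguments $l-x$ lie in $[\mu-3z,\mu+z]$, whose integers are distinct modulo $M=4z+1$. Replacing equality by congruence modulo $M$ therefore costs at most another $\varepsilon^{10}$. By Fourier inversion, $\psi(x)$ is within $2\varepsilon^{10}$ of

$$\frac1M\sum_\omega(\mathrm Ee^{\mathrm i\omega S_i})\,e^{\mathrm i\omega x}\,\hat\gamma(\omega),\qquad\hat\gamma(\omega)=\sum_{\max(0,\mu-z)\le l<t}\gamma_le^{-\mathrm i\omega l}.$$

Here $\omega$ ranges over the multiples of $2\pi/M$ in $(-\pi,\pi]$, and $|\hat\gamma(\omega)|\le M$.

By (4), the frequencies with $\sigma|\omega|>\pi\sqrt{5L}$ contribute at most $M\varepsilon^{10}$. Only $O(L)$ frequencies remain, since $M=O(L)$ when $\sigma\le\sqrt L$, and $M=O(\sigma\sqrt L)$ otherwise.

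Suppose that two prefixes have coefficients within $\delta/2$ at these frequencies. Then their values $v_j$ differ on every open index by at most

$$\delta/2+2(M+2)\varepsilon^{10}\le\delta.$$

The last inequality holds for small $\varepsilon$, since $M=O(\varepsilon^{-2})$ and $\delta=\Omega(\varepsilon^3)$. Step 3 therefore keeps at most $(M/\delta)^{O(L)}=(1/\varepsilon)^{O(L)}$ prefixes. As $t^*\le N+z_J+1$, the time bound follows. □

### A.2 Proof of Lemma 6

For an integer $d\ge2$, take the nodes $x_j=1+40j^2$, $0\le j<d$. Let

$$h_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}$$

be the Lagrange weights for evaluation at zero. Then $h_0=\prod_{i=1}^{d-1}(1+1/(40i^2))$ lies in $[1,1.05]$. For $j\ge1$,

$$|h_j|\le\frac{h_0}{40j^2}\prod_{\substack{1\le i<d\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{h_0}{40j^2}\cdot\frac{2\,((d-1)!)^2}{(d-1-j)!\,(d-1+j)!}\le\frac{h_0}{20j^2}.$$

Consequently,

$$|h_0-1|+\sum_{j\ge1}|h_j|\le1/5.\tag{12}$$

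Set $u_l=e_l=0$ for $l<0$. For $l\ge0$, define recursively

$$v_l=\sum_jh_je_{l-x_j},\qquad u_l=\begin{cases}1&\text{if $l$ is even and }v_l\ge0,\\-1&\text{if $l$ is odd and }v_l<0,\\0&\text{otherwise,}\end{cases}\qquad e_l=v_l-u_l.$$

Properties (a) and (b) hold by construction.

We show by induction that $e_l\in[-5/4,1]$ for even $l$ and $e_l\in[-1,5/4]$ for odd $l$. The induction hypothesis and (12) give $|v_l-e_{l-1}|\le1/4$. For even $l$, this yields $v_l\in[-5/4,3/2]$ and hence $e_l\in[-5/4,1/2]$. For odd $l$, it yields $v_l\in[-3/2,5/4]$ and hence $e_l\in[-1/2,5/4]$.

Thus $u$ is the convolution of the bounded sequence $e$ with the sequence $p$ that equals $-1$ at $0$, equals $h_j$ at $x_j$, and vanishes elsewhere. This sequence is supported on $[0,40d^2]$, has $\ell_1$ norm at most $3$, and annihilates polynomials of degree less than $d$. By Taylor's theorem, its Fourier transform satisfies

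$$|\hat p(\omega)|\le3(40d^2|\omega|)^d/d!\le3(40\,\mathrm e\,d\,|\omega|)^d.$$

The function $x\mapsto\mathrm Ep_{x+Y}$ is supported on at most $m+40d^2+1$ integers. By Fourier inversion and the bound $|\cos(\omega/2)|\le\exp(-\omega^2/8)$ on $[-\pi,\pi]$, its absolute value is at most

$$\sup_{\omega}3(40\,\mathrm e\,d\,|\omega|)^d\exp(-m\omega^2/8)=3\,(6400\,\mathrm e\,d^3/m)^{d/2}.$$

Choose the largest $d$ for which the last base is at most $1/2$. Then $d=\Theta(m^{1/3})$, and

$$|\mathrm Eu_{x+Y}|\le\tfrac{15}4(m+40d^2+1)\,2^{-d/2},$$

which proves (c) for large $m$. □
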